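# RANDOMIZED METHODS FOR SYMMETRIC OPTIMIZATION NEED NEARLY √r NEWTON SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a symmetric cone of rank $r$, interior-point methods that start on the central path reduce the duality gap by a constant factor with $O(\sqrt r)$ Newton systems. We show that $\Omega(\sqrt r/\log^2 r)$ calls are needed in the worst case, for a fixed reduction factor, by every method that accesses the constraint matrix only through Newton systems and matrix-vector products, with one right-hand side per call. The method may be randomized, may use infeasible iterates and arbitrary scaling points, and may compute without limit between calls. The cone in our example is the product of one semidefinite cone and one second-order cone. The corresponding bound also holds for convex quadratic semidefinite optimization.

**Key words.** symmetric optimization, interior-point method, Newton system, randomized algorithm, lower bound

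**AMS subject classifications.** 90C22, 90C51, 90C60

**1. Introduction.** Let $K$ be a symmetric cone of rank $r$, let $F$ be its standard logarithmic barrier, and let $e$ satisfy $-F'(e)=e$. The symmetric optimization problem and its dual are

$$\min\{c^Tx:\ Ax=b,\ x\in K\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in K\}.\tag{D}$$

Linear optimization (LO) is the case $K=\mathbb R^r_+$. Feasible and infeasible interior-point methods take their search directions from Newton systems

$$A\Delta x=r_b,\qquad A^T\Delta y+\Delta s=r_c,\qquad F''(w)\Delta x+\Delta s=r_0,\tag{1.1}$$

where $w\in\operatorname{int}K$ is a scaling point. From a point on the central path,

$$O\left(\sqrt r\,\log\frac1\epsilon\right)\tag{1.2}$$

such systems suffice to reduce the duality gap by the factor $\epsilon$ [12].

The bounds proved in [13, 7] for full-step infeasible methods have $r$ in place of $\sqrt r$. Roos [13] made a conjecture that would have restored the square root. Gu and Roos [6] refuted it, and concluded that the bound cannot be improved. Their example, however, limits one analysis of one method. We ask what bound holds for every method built on (1.1).

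Earlier lower bounds restrict the steps or the trajectory. Todd and Ye [15] showed that a class of long-step methods for LO needs $\Omega(r^{1/3})$ iterations. Redundant Klee–Minty cubes give bounds close to $\sqrt r$ for methods that follow the central path [5, 10]. The exponential bounds in [1], which use data of exponential bit length, also concern path following. These results leave room for other scaling points, for reuse of old directions, and for random right-hand sides. Such freedom matters: Lee and Sidford [9] use randomized reweighting to replace $r$ in (1.2) by the rank of $A$ for LO, up to logarithmic factors. Lower bounds for unrestricted randomized algorithms are known for matrix-vector products [14, 3, 4], but those models do not allow linear solves.

By a *Newton method* we mean any randomized algorithm that receives $K$, $b$ and $c$, and learns about $A$ only by *calls*. A call returns the exact solution of (1.1) for one scaling point and one right-hand side of the algorithm's choice, or one product with $A$ or $A^T$. Any measurable computation is allowed between calls. Forming a whole inverse, as in [8], counts as many calls.

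Let $\mathbf S^n$ be the space of symmetric matrices with the trace inner product, and let $E$ be the identity matrix. We use the cone

$$K=\mathbf S^n_+\times\{(\tau_1,\tau_2,\xi)\in\mathbb R_+^2\times\mathbf S^n:\ 2\tau_1\tau_2\ge\|\xi\|^2\},$$

for which $r=n+2$ and $e=(E,1,1,0)$. If $b=Ae$ and $c=e$, then $x=s=e$ lies on the central path and has duality gap $r$.

**Theorem 1.1.** *There is a constant $\kappa>0$ with the following property. For every large $n$ divisible by 4 there is a distribution of problems (P) over this cone, with $b=Ae$ and $c=e$, on which every Newton method making at most $\kappa\sqrt n/\log^2n$ calls has probability at most $1/n$ of returning an $x\in K$ with*

$$\|Ax-b\|\le10^{-4},\qquad c^Tx\le \operatorname{opt}(P)+10^{-4}r.$$

*This remains true if the method may replace the semidefinite block of $F''(w)$ by any symmetric positive definite operator.*

So for constant accuracy (1.2) is optimal for symmetric optimization, up to a factor $\log^2r$. Our problems are conic forms of

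$$\phi^*=\min_{X\succeq0}\phi(X),\qquad \phi(X)=\operatorname{tr}X+\tfrac12\langle X-E,M(X-E)\rangle,\tag{1.3}$$

where $M$ is a symmetric positive definite operator on $\mathbf S^n$. Note that $0\le\phi^*\le\phi(E)=n$.

**Theorem 1.2.** *For the same $n$ there is a distribution of operators $M$, with condition number at most $n$, that has the following property. Let a randomized algorithm access $M$ only through at most $\kappa\sqrt n/\log^2n$ evaluations of $Mh$ or $(H_0+M)^{-1}h$, with $h$ and symmetric $H_0\succeq0$ of its choice. Then with probability at least $1-1/n$ its output $X\succeq0$ satisfies $\phi(X)\ge\phi^*+n/500$.*

We do not prove such a bound for LO or for the semidefinite cone alone with a linear objective, and we do not obtain the factor $\log(1/\epsilon)$.

From [6] we take the order of construction: first prescribe vectors concentrated in very few coordinates, here eigenvalues, and then choose the constraints subject only to orthogonality. We prescribe a chain of such vectors and choose everything else at random. Chains as hard instances go back to [11]. Truncated likelihood ratios for planted vectors are used in [14], and (4.2) below is a formula of Kac–Rice type [2]. We use the Berry–Esseen theorem, as well as nets, concentration on the sphere and the Hanson–Wright inequality [16].

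**2. The example.** Below, $n$ is large and $C$ denotes absolute constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $P_{\mathcal T}$ for the orthogonal projection onto $\mathcal T$, and $[X]=X/\|X\|$. The dimension $N=n(n+1)/2$ of $\mathbf S^n$ is even. Put

$$R=2\Big\lfloor\frac{c_1\sqrt n}{\log n}\Big\rfloor,\quad T=\Big\lfloor\frac{c_2R}{\log n}\Big\rfloor,\quad \theta=\frac1R,\quad\Lambda=R\log n,\quad m=n-2R.$$

The constants $c_1,c_2\in(0,1)$ are fixed in Section 6. No constant $C$ depends on them.

Let $v_1,\dots,v_{2R+1}$ be a uniformly random orthonormal system in $\mathbb R^n$, and let $V_i=v_iv_i^T$. The *level* of the index $i$ is $\ell(i)=\lceil i/2\rceil$. Define

$$u_i=\Big[V_i-\frac1m\Big(E-\sum_{l\ne i}V_l\Big)\Big],\qquad w_0=[E],\qquad z_{R+1}=u_{2R+1},$$

and, for $1\le j\le R$,

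$$z_j=[V_{2j-1}-V_{2j}],\qquad w_j=\Big[V_{2j-1}+V_{2j}-\frac{2}{n-2j+2}\Big(E-\sum_{l\le 2j-2}V_l\Big)\Big].$$

The matrices $w_0,\dots,w_R,z_1,\dots,z_{R+1}$ form an orthonormal basis of $\mathcal P=\operatorname{span}(E,V_1,\dots,V_{2R+1})$. The matrix $u_i\in\mathcal P$ is orthogonal to $E$ and to every $V_l$ with $l\neq i$. Let $Q_0$ be the reflection of $\mathcal P$ that exchanges $w_j$ and $z_{j+1}$ for each $j$. We claim that $\langle u_i,Q_0u_i\rangle=O(n^{-1/2})$ for all $i$, and that

$$Q_0u_i=\sum_{\ell(l)\ge\ell(i)-1}J_{il}u_l,\qquad\sum_l|J_{il}|\le3\qquad(\ell(i)\ge2).\tag{2.1}$$

Indeed, the $u_l$ of level at least $j$ span the same space as $z_j,w_j,\dots,w_R,z_{R+1}$, which gives the range of summation. If $\ell(i)=j\le R$, then up to errors $O(n^{-1/2})$ we have $u_i=(w_j\pm z_j)/\sqrt2$ and $Q_0u_i=(z_{j+1}\pm w_{j-1})/\sqrt2$. Also $Q_0u_{2R+1}=w_R$. This proves the first claim. For $\ell(i)\geq 2$ it expresses $Q_0u_i$, up to $O(n^{-1/2})$, with coefficients of absolute sum at most 2. Since $\langle u_i,u_l\rangle=O(1/n)$ for $i\ne l$, the error contributes $O(\sqrt{R/n})$ to this sum.

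We perturb the basis slightly, so that all distributions below have densities. Let $G$ be the matrix with the orthonormal columns $(w_j\pm z_{j+1})/\sqrt2$, $0\le j\le R$, called *plus* and *minus* columns. Put $\nu=N^{30}$ and $\eta=N^{-10}$. Draw a matrix $\tilde G$ with orthonormal columns, with density proportional to $\exp(-\nu\|\tilde G-G\|^2)$ relative to the uniform law.

For matrices with $k\le N/2$ columns, the normalizing constant of this density is

$$(1+o(1))\,2^{-k(k-1)/4}\,\Gamma_{N-1}\cdots\Gamma_{N-k},\qquad\Gamma_j=\frac{(\pi/\nu)^{j/2}}{o_j},\tag{2.2}$$

where $o_j$ is the area of the unit $j$-sphere. This is Laplace's method. The manifold has volume $2^{k(k-1)/4}o_{N-1}\cdots o_{N-k}$. Within distance $\eta$ of $G$, projection onto the tangent space distorts lengths by $1+O(\eta^2)$, and the rest contributes at most $e^{-\nu\eta^2}$. The same estimate shows that, except with probability $e^{-N}$,

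$$\|\tilde G-G\|\le\eta.\tag{2.3}$$

For $X\in\mathcal P$ write $\tilde X=\tilde GG^TX$, and use the same notation for subspaces of $\mathcal P$.

Now let $L$ be uniform among the subspaces of dimension $N/2$ that contain the plus columns of $\tilde G$ and are orthogonal to its minus columns. Put

$$Q=P_L-P_{L^\perp},\qquad M=\theta P_L+\theta^{-1}P_{L^\perp}.$$

Thus $Q$ acts on $\tilde{\mathcal P}$ as $Q_0$ acts on $\mathcal P$. Finally take

$$A(X,\tau_1,\tau_2,\xi)=(\tau_2,\ \xi-M^{1/2}X),\qquad b=Ae,\qquad c=e.$$

The constraints say that $\tau_2=1$ and $\xi=M^{1/2}(X-E)$. Hence $\operatorname{opt}(P)=\phi^*+1$.

**3. Proof of the theorems.** A *query* is a pair $(H,h)$, where $H$ is a symmetric operator with spectrum in $[\theta,1/\theta]$. Its *answer* is the unique solution of

$$Hp+q=h,\qquad p\in L,\quad q\in L^\perp.\tag{3.1}$$

A *strategy* chooses each query as a function of the earlier answers. Let $W_t$ be the span of all the vectors $p$ and $q$ in the first $t$ answers. Sections 4–6 prove the following.

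**Proposition 3.1.** *For suitable $c_1,c_2$ and every strategy, with probability at least $1-1/n$ we have (2.3) and*

$$\|P_{W_T}z_j\|\le C/\sqrt n\qquad(R/2<j\le R).$$

We first check that calls can be simulated by queries. The query $(I,h)$ gives $Mh$ and $M^{1/2}h$. The query

$$H=(I+\theta H_0)^{-1}(H_0+\theta I),\qquad h=(I+\theta H_0)^{-1}h_0$$

gives $(H_0+M)^{-1}h_0=p+\theta q$.

In (1.1), the first equation fixes $\Delta\tau_2$ and $\Delta\xi-M^{1/2}\Delta X$. The Hessian of $-\log(2\tau_1\tau_2-\|\xi\|^2)$ in $(\tau_1,\xi)$ has Schur complement $\lambda I$ on $\xi$, where $\lambda=2/(2\tau_1\tau_2-\|\xi\|^2)$. So elimination leaves

$$(H_0+\lambda M)\Delta X=h_1+M^{1/2}h_2,$$

with $h_1,h_2$ known and $H_0$ the semidefinite block of the scaling. Each call therefore costs at most three queries. One more query gives $b$, and a last one puts $X-E$ in $W_T$, where $X$ is the semidefinite part of the output. For small $\kappa$ the total is at most $T$. After fixing the random choices of the method, we may assume the conclusion of Proposition 3.1.

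Let $X^*$ solve (1.3), and let $S^*=E+M(X^*-E)$. Then $S^*\succeq0$ and $\langle X^*,S^*\rangle=0$. With $Y=X^*+S^*$, $Z=X^*-S^*$ and $\omega=(1-\theta)/(1+\theta)$, we get

$$Z=\omega Q(Y-2E),\qquad\|Z\|=\|Y\|,\qquad Y\pm Z\succeq0.\tag{3.2}$$

A smoothed version of this equation is used for LO in [8]. Taking norms gives $(1-\omega^2)\|Y\|^2=4\omega^2(n-\operatorname{tr}Y)$. Hence $\operatorname{tr}Y\le n$ and $\|Z\|^2\le nR$.

Put $\zeta_j=\langle Z,z_j\rangle$. By (2.3) we have $\|Qz_{j+1}-w_j\|\le2\eta$, so

$$\zeta_{j+1}=\omega\langle Y-2E,w_j\rangle+o(1).$$

For $j=0$ this gives $|\zeta_1|\ge\omega\sqrt n-1$. For $j\ge1$, (3.2) gives $\langle Y,V_{2j-1}+V_{2j}\rangle\ge\sqrt2|\zeta_j|$. Together with $\operatorname{tr}Y\le n$, this yields $\langle Y,w_j\rangle\ge|\zeta_j|-2$. Since $\omega^R\to e^{-2}$,

$$|\zeta_j|\ge\omega^R\sqrt n-3R\ge\sqrt n/10\qquad(j\le R).$$

Let $\bar z=[\sum_{R/2<j\le R}\operatorname{sign}(\zeta_j)z_j]$. Proposition 3.1 gives $\|P_{W_T}\bar z\|\le C\sqrt{R/n}=o(1)$. Therefore

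$$\operatorname{dist}(Z,W_T)\ge\langle Z,\bar z-P_{W_T}\bar z\rangle\ge\sqrt{nR/250}.$$

Now $Z=(I-M)(X^*-E)$, whereas $(I-M)(X-E)\in W_T$. Since $M\succeq\theta(I-M)^2$,

$$\phi(X)-\phi^*\ge\tfrac12\langle X-X^*,M(X-X^*)\rangle\ge\tfrac\theta2\operatorname{dist}(Z,W_T)^2\ge\frac n{500}.$$

This proves Theorem 1.2.

Suppose that $x$ meets the requirements of Theorem 1.1, and put $\epsilon=10^{-4}$. Then

$$\|M^{1/2}(X-E)\|^2\le(\|\xi\|+\epsilon)^2\le2(1+\epsilon)^2\tau_1+2\epsilon,\qquad \operatorname{tr}X+\tau_1\le\phi^*+\epsilon(n+3).$$

These inequalities give $\phi(X)\le\phi^*+4\epsilon n$, a contradiction. This proves Theorem 1.1. ∎

**4. Newton systems on a random subspace.** A subspace $\mathcal K$ is *split* if it is given as an orthogonal sum $\mathcal U\oplus\mathcal V$ with $\dim\mathcal U=\dim\mathcal V$. A subspace $L$ of half the ambient dimension is *compatible* with it if $\mathcal U\subset L$ and $\mathcal V\perp L$. We write $\det(H|_L)$ for the determinant of the compression of $H$ to $L$. All operators $H$ are as in (3.1).

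**Lemma 4.1.** *Let $D(L)$ be a product of $k$ functions $\det(H|_L)$, and let $\mathcal K$ be split, of codimension at least 4. For an orthonormal pair $a,a'\in\mathcal K^\perp$, let $D(a,a')$ be the mean of $D$ over the compatible $L$ with $a\in L$ and $a'\perp L$. Then $\log D(a,a')$ is $Ck/\theta$-Lipschitz, and $D(a,a')$ is within a factor $\theta^{-8k}$ of the mean of $D$ over all compatible $L$.*

*Proof.* Two pairs at distance $\varepsilon$ are related by a rotation $\exp(\Xi)$, where $\Xi$ is skew, acts on a four-dimensional subspace of $\mathcal K^\perp$, and has $\|\Xi\|\le C\varepsilon$. This rotation maps one conditional law of $L$ to the other.

The derivative of $\log\det(H|_L)$ along the rotation is $2\operatorname{tr}(\Pi\Xi)$, where $\Pi$ is the $H$-orthogonal projection onto $L$. As $\|\Pi\|_2\le1/\theta$, the first claim follows. Moreover, $L$ and its image share a subspace of codimension at most 4, and each added dimension multiplies the determinant by a number in $[\theta,1/\theta]$. This gives the second claim. ∎

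To an answer $(p,q)$ we attach the orthonormal vectors $f,g$ and the number $\rho^*$ given by

$$f=\frac{[p]-[q]}{\sqrt2},\qquad g=\frac{[p]+[q]}{\sqrt2},\qquad\rho^*=\log\frac{\|q\|}{\|p\|}.$$

With $B_\rho=(e^\rho I-H)(e^\rho I+H)^{-1}$, the equation in (3.1) reads

$$e^\rho p+q=B_\rho(e^\rho p-q)+2e^\rho(e^\rho I+H)^{-1}h.\tag{4.1}$$

The next lemma says that $f$ behaves like a uniform unit vector, whatever the query.

**Lemma 4.2.** *Let $L$ be a uniform $d$-dimensional subspace of $\mathbb R^{2d}$, where $N/4\le d\le N/2$. Fix a query with $h\ne0$.*

(a) *Given the answer, $L$ has density proportional to $\det(H|_L)$ relative to the uniform law on $\{L:p\in L,\ q\perp L\}$.*

(b) *If $\|a\|\le N$, then $\mathbb E\exp\langle f,a\rangle\le N^C\exp(\|a\|^2/(4d))$.*

(c) *Except with probability $e^{-N/C}$, we have $|\operatorname{tr}B_{\rho^*}|\le N/100$.*

(d) *If $\Psi(f,g)$ is $\sqrt N$-Lipschitz, then $\mathbb Ee^{2\Psi}\le N^C(\mathbb Ee^\Psi)^2$.*

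*Proof.* Give the triples $(L,p,q)$ the uniform measure in $L$ and Lebesgue measure on $L\times L^\perp$. In polar coordinates one sees that $(p,q)$ has the measure

$$\frac{o_{d-1}^2}{o_{2d-1}o_{2d-2}}\,(\|p\|\|q\|)^{1-d}\,\delta_0(\langle p,q\rangle)\,dp\,dq,$$

where $\delta_0$ is the Dirac measure. For fixed $L$, the map $(p,q)\mapsto Hp+q$ has Jacobian $\det(H|_L)$. Hence, for a test function $\chi(L,p,q)$,

$$\mathbb E\chi=\frac{o_{d-1}^2}{o_{2d-1}o_{2d-2}}\int\frac{\mathbb E\big[\chi\det(H|_L)\,\big|\,p\in L,\ q\perp L\big]}{(\|p\|\|q\|)^{d-1}}\,\delta_0(\langle p,q\rangle)\,dp.\tag{4.2}$$

Here $q=h-Hp$, and the inner mean is for the uniform law. The formula holds for almost every $h$, and by continuity for every $h\ne0$. It proves (a).

We now bound the density of $y=[e^\rho p-q]$ relative to the uniform law $\sigma$ on the sphere, on the event $|\rho-\rho^*|\le N^{-2}$. First take $\rho=0$ and write $p-q=\lambda y$. Then

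$$dp=\frac{o_{2d-1}\lambda^{2d-1}\,d\lambda\,d\sigma(y)}{\det(I+H)},\qquad\|p\|\|q\|=\frac{\lambda^2}2\big(1+O(N^{-2})\big).$$

By (4.1), for each $y$ the equation $\langle p,q\rangle=0$ has one positive root $\lambda$. The derivative of $\langle p,q\rangle$ at this root has absolute value at least $\lambda(1-\|B_0\|_2)/2$.

By Lemma 4.1 and the Cauchy–Binet formula, the inner mean of the determinant is at most $\theta^{-8}e_d(H)/\binom{2d}d$. Here $e_d(H)$ is the $d$th elementary symmetric function of the eigenvalues. The powers of $\lambda$ cancel, and Stirling's formula gives $2^do_{d-1}^2/o_{2d-2}\le N^C\binom{2d}d$.

For general $\rho$, replace $H$ by $e^{-\rho}H$ and use $1-\|B_\rho\|_2\ge\theta e^{-|\rho|}$. The density is then at most $N^Ce^{|\rho|-\psi(\rho)}$, where

$$\psi(\rho)=\log\frac{\det(I+e^{-\rho}H)}{e_d(e^{-\rho}H)}\ge0.$$

Direct calculation gives

$$\psi'=\tfrac12\operatorname{tr}B_\rho,\qquad\psi''=\tfrac14\operatorname{tr}(I-B_\rho^2),\qquad|\psi'''|\le\psi'',\qquad|\rho|\le\log\frac4\theta+\frac{\psi(\rho)}d.\tag{4.3}$$

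The last inequality follows from $e_d(H^{\pm1})\le(4/\theta)^d$. Now let $\rho$ be the point of $N^{-2}\mathbb Z$ nearest to $\rho^*$. For every $\chi\ge0$ we obtain

$$\mathbb E\chi(\rho,y)\le N^C\sum_{\rho\in N^{-2}\mathbb Z}e^{-\psi(\rho)/2}\int\chi(\rho,y)\,d\sigma(y),\qquad\sum_{\rho\in N^{-2}\mathbb Z} e^{-\psi(\rho)/4}\le N^C.\tag{4.4}$$

Since $\|y-f\|\le N^{-2}$, this proves (b). Since $\psi''\le N/4$, we have $\psi\ge2(\psi')^2/N$, and (c) follows as well.

For (d), extend $\Psi$ to all pairs with the same Lipschitz constant. Put $h_\rho=[(e^\rho I+H)^{-1}h]$. By (4.1), $g$ is within $N^{-2}$ of $g_\rho(y)=B_\rho y+\gamma_\rho(y)h_\rho$, where

$$\gamma_\rho(y)=\sqrt{\langle y,(I-B_\rho^2)y\rangle+\langle B_\rho y,h_\rho\rangle^2}-\langle B_\rho y,h_\rho\rangle.$$

The function $\gamma_\rho$ is 2-Lipschitz. Let $\bar\Psi(\rho)$ be the $\sigma$-mean of $\Psi(y,g_\rho(y))$, and let $\bar\gamma_\rho=\sqrt{2\psi''(\rho)/d}$. Concentration on the sphere gives

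$$\int e^{2|\Psi(y,g_\rho(y))-\bar\Psi(\rho)|}d\sigma\le C,\qquad\int|\gamma_\rho-\bar\gamma_\rho|\,d\sigma\le\frac C{\sqrt N}.$$

The derivatives in $\rho$ satisfy $B_\rho'=(I-B_\rho^2)/2$, $|\bar\gamma_\rho'|\le\bar\gamma_\rho/2$ and $\|h_\rho'\|\le1$. So the derivative of $B_\rho y+\bar\gamma_\rho h_\rho$ has mean norm at most $2\bar\gamma_\rho$. If $\rho_0$ minimizes $\psi$, it follows that

$$|\bar\Psi(\rho)-\bar\Psi(\rho_0)|\le C+C\Big|\int_{\rho_0}^\rho\sqrt{\psi''}\Big|\le C+C\sqrt{|\rho-\rho_0|\,|\psi'(\rho)|}.$$

Put $\varepsilon=\min(1,|\rho-\rho_0|)/2$. As $|\psi'''|\le\psi''$, at least a third of the integral of $\psi''$ between $\rho_0$ and $\rho$ comes from points at distance at least $\varepsilon$ from $\rho$. Hence $\varepsilon|\psi'(\rho)|\le3\psi(\rho)$. With (4.3) and $|\rho_0|\le\log(1/\theta)$, this yields

$$|\bar\Psi(\rho)-\bar\Psi(\rho_0)|\le\psi(\rho)/8+C\log N.$$

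Now (4.4) gives $\mathbb Ee^{2|\Psi-\bar\Psi(\rho_0)|}\le N^C$, and (d) follows by Jensen's inequality. ∎

We turn to sequences of queries. If $L$ is compatible with a known $\mathcal K=\mathcal U\oplus\mathcal V$, then (3.1) reduces to a query on $\mathcal K^\perp$. To see this, compress $H$ to $\mathcal V^\perp$ and eliminate the component of $p$ in $\mathcal U$. The resulting Schur complement again has spectrum in $[\theta,1/\theta]$. The reduced answer is the projection of $(p,q)$ onto $\mathcal K^\perp$, and it determines $(p,q)$. The reduction changes $\det(H|_L)$ by a factor independent of $L$. By interlacing, it changes $\operatorname{tr}B_\rho$ by $O(\dim\mathcal K)$.

Fix a strategy and a split $\mathcal K_0\subset\mathbf S^n$ of dimension at most $2R+2$. Let $L$ be uniform among the compatible subspaces, and put $\mathcal K_t=\mathcal K_0+W_t$. Assume that almost surely each query has a nonzero reduced right-hand side. We use the following notation.

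- The quantities $f_t,g_t,\rho_t$ belong to the $t$th answer, reduced by $\mathcal K_{t-1}$.
- The operator $B^{(t)}$ is $B_{\rho_t}$ for the unreduced $H_t$, and $D_t=\det(H_t|_L)$.
- $\mathbb E_t$ is the uniform mean over the subspaces compatible with $\mathcal K_t$.
- The *memoryless law* $\mathbb P^\circ$ answers the $t$th query with a fresh uniform subspace compatible with $\mathcal K_{t-1}$.

**Lemma 4.3.** *Relative to $\mathbb P^\circ$, the first $t$ answers have the density*

$$\Phi_t=\frac{\mathbb E_t[D_1\cdots D_t]}{\mathbb E_1[D_1]\cdots\mathbb E_t[D_t]}.$$

*Fix at most $N$ unit vectors $a$. Except with probability $N^{-5}$, for all these $a$ and all $t\le T$,*

$$\Phi_t\le e^{C\Lambda},\qquad|\operatorname{tr}B^{(t)}|\le\frac N{50},\qquad|\langle f_t,B^{(t)}a\rangle|\le C\sqrt{\frac{\log N}N}.\tag{4.5}$$

*Proof.* By Lemma 4.2(a) and induction, the law of $L$ given $t$ answers has density proportional to $D_1\cdots D_t$. Formula (4.2) then gives the expression for $\Phi_t$.

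Given the past, $\Phi_t/\Phi_{t-1}$ has mean 1 under $\mathbb P^\circ$. By Lemma 4.1, its logarithm is Lipschitz in $(f_t,g_t)$ with constant $CT/\theta\le\sqrt N$. By Lemma 4.2(d), its second moment is at most $N^C$. So under the true law this ratio exceeds $N^{C+20}$ with probability at most $N^{-20}$, which gives the first bound.

By the Cauchy–Schwarz inequality, an event of conditional probability $\varepsilon$ under $\mathbb P^\circ$ has true conditional probability at most $(N^C\varepsilon)^{1/2}$. Lemma 4.2(c) now gives the second bound. That bound implies $|\rho_t|\le\log(2/\theta)$. For the third, apply the tail bound from Lemma 4.2(b) to the vectors $B_\rho a$, with $\rho\in N^{-2}\mathbb Z$ in this range. ∎

**5. One hidden vector.** We return to the example and fix a strategy. A query whose answer is already known can be replaced by another one. Since $L$ has a density, we may then assume that $\dim W_t=2t$ almost surely.

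We first show that $W_T$ is not extremely close to $\tilde{\mathcal P}$. Condition on $L$, on the $v_i$, and on all columns of $\tilde G$ but one. This fixes $W_T$. The remaining column lies on the unit sphere of a space of dimension $d=N/2-R$. The logarithm of its density is $4\nu$-Lipschitz, so the density is at most $(C\nu)^d$. Its probability of being within $\varepsilon$ of the span of $W_T$ and the other columns is thus at most $(C\nu)^d(C\varepsilon)^{d/2}$. Hence $W_T\cap\tilde{\mathcal P}=\{0\}$ almost surely. Taking $\varepsilon=\nu^{-3}$, we also find that, except with probability $e^{-N}$,

$$\|X\|\le N^C\operatorname{dist}(X,W_T)\qquad(X\in\tilde{\mathcal P}).\tag{5.1}$$

Apply Section 4 with $\mathcal K_0=\tilde{\mathcal P}$, conditionally on $\tilde G$ and the $v_i$. There is a unique $y_t\in\tilde{\mathcal P}$ with $f_t+y_t\in W_t$. The vectors $f_k+y_k$ and $g_k+Qy_k$, $k\le t$, span $W_t$. Define

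$$\alpha_{ti}=\langle y_t,\tilde u_i\rangle,\qquad\beta_{ti}=\langle Qy_t,\tilde u_i\rangle,$$

and let $\alpha_i^t=(\alpha_{ki})_{k\le t}$ and $\beta_i^t=(\beta_{ki})_{k\le t}$. These vectors measure how strongly $v_i$ appears in the answers. From (5.1) and (2.1),

$$|\alpha_{ti}|\le N^C,\qquad\text{and}\qquad\alpha_{ti}=\sum_lJ_{il}\beta_{tl}\quad\text{if }\ell(i)\ge2.\tag{5.2}$$

We need a concentration bound for a tilted sphere.

**Lemma 5.1.** *Let $\Theta\in\mathbf S^m$ have trace zero and $\|\Theta\|_2\le\mu m$, where $\mu\le1/10$. Let the unit vector $v$ have density proportional to $\exp(v^T\Theta v)$. There is a number $\lambda\in[m/2,2m]$ such that, for every subspace $\mathcal T$ of a Euclidean space containing $\mathbf S^m$ and every $k\ge\dim\mathcal T+\log m$, except with probability $e^{-k}$,*

$$\big\|P_{\mathcal T}\big(vv^T-I_m/m-2\Theta/\lambda^2\big)\big\|\le C\big(k/m+\mu^2/\sqrt m\big).$$

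*Proof.* Choose $\lambda$ with $|\lambda-m|\le2\mu m$ so that $\Sigma=(\lambda I_m-2\Theta)^{-1}$ has trace 1. Let $\xi$ be a centered Gaussian vector with covariance $\Sigma$. By the Berry–Esseen theorem, $|\|\xi\|^2-1|\le C/m$ has probability at least $1/(C\sqrt m)$. On this event the density of $[\xi]$ is within a constant factor of that of $v$.

The Hanson–Wright inequality and a net of the unit sphere of $\mathcal T$ give $\|P_{\mathcal T}(\xi\xi^T-\Sigma)\|\le Ck/m$, except with probability $e^{-2k}$. Finally, expanding $\Sigma$ and taking the part of trace zero gives $\|\Sigma-I_m/m-2\Theta/\lambda^2\|\le C\mu^2/\sqrt m$. ∎

Fix $i$. Let $u_i'$ be a unit vector orthogonal to $u_i$ in the plane spanned by $u_i$ and $Q_0u_i$. Let $\mathcal P_i$ be the orthogonal complement of this plane in $\mathcal P$. Both $u_i'$ and $\mathcal P_i$ are given by fixed combinations of $E$ and the $V_l$ with $l\ne i$, so neither depends on $v_i$.

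Rotate the plus columns of $G$ among themselves, and likewise the minus columns, so that two of the columns become $a_\pm=[u_i\pm Q_0u_i]$. These rotations are not random, and we apply them to $\tilde G$ too. The other $2R$ columns of $\tilde G$ span $\tilde{\mathcal P}_i$. Together with the $v_l$, $l\ne i$, they form the *side information*.

**Lemma 5.2.** *There is a constant $c_0>0$ with the following property. Let $0\le t\le T$ and $\Lambda/n\le\Delta\le c_0/\sqrt n$. Choose, as functions of the side information and the first $t$ answers, at most $N^3$ subspaces $\mathcal T$ of dimension at most $\Lambda$ and at most $N^3$ symmetric operators $B$ with $\|B\|_2\le1$. Except with probability $2N^{-5}$, the inequality $\|\alpha_i^t\|+\|\beta_i^t\|\le\Delta$ implies*

$$\|\beta_i^t\|\le C\big(\Lambda/n+\Delta^2\sqrt n+\Delta\sqrt{R/n}\big)\tag{5.3}$$

*and, for all these $\mathcal T$ and $B$,*

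$$\|P_{\mathcal T}u_i\|\le C\Delta,\qquad|\langle u_i,Bu_i\rangle-\operatorname{tr}B/N|\le1/100.\tag{5.4}$$

*Proof.* Let $f_k',g_k',\Phi_t'$ be the quantities of Section 4 for $\mathcal K_0=\tilde{\mathcal P}_i$. They depend only on the side information and the answers. The space $\tilde{\mathcal P}+W_k$ arises from $\tilde{\mathcal P}_i+W_k$ by adding one orthonormal pair, so Lemma 4.1 gives $\Phi_t'\le\theta^{-16t}\Phi_t$. By Lemma 4.3, we may restrict attention to the event that $\Phi_t'\le e^{C\Lambda}$ and (2.3) holds.

Let $W'$ be the projection of $W_t$ onto $\tilde{\mathcal P}_i^\perp$. It is spanned by vectors $(g_k\pm f_k)/\sqrt2+b_k^\pm\tilde a_\pm$, and the hypothesis gives $\|b^\pm\|\le C\Delta$. The Gram–Schmidt process turns these vectors into $(g_k'\pm f_k')/\sqrt2$, and multiplies their inner products with $\tilde a_\pm$ by $1+O(\Delta^2)$. With $\mathcal G=\operatorname{span}(g_1',\dots,g_t')$, the hypothesis therefore implies

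$$\|P_{W'}\tilde a_\pm\|\le C\Delta,\qquad\|\beta_i^t\|\le\|P_{\mathcal G}u_i\|+C\Delta^3+\eta.\tag{5.5}$$

Call $v_i$ *bad* if (5.4) fails or $\|P_{\mathcal G}u_i\|$ exceeds the right side of (5.3), with constants to be chosen. Let $\pi^*$ be the probability that $v_i$ is bad while $\Phi_t'\le e^{C\Lambda}$, (2.3) and (5.5) hold. It suffices to show that $\pi^*\le e^{-\Lambda}$.

*Change of measure.* Consider a reference law in which the other $2R$ columns of $\tilde G$ are drawn by the rule of Section 2, but $(\tilde a_+,\tilde a_-)$ is a uniform orthonormal pair orthogonal to them. The subspace $L$ is then drawn as before. Under this law, given the side information, $L$ is uniform among the subspaces compatible with $\tilde{\mathcal P}_i$. The vector $v_i$ is independent of $L$ and uniform on a sphere in $\mathbb R^m$. By (2.2), with $d=N/2-R$, the density of the true law relative to the reference law is at most

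$$\frac{e^{CR}}{\Gamma_{2d-1}\Gamma_{2d-2}}\exp\big(-\nu\|\tilde a_+-a_+\|^2-\nu\|\tilde a_--a_-\|^2\big).\tag{5.6}$$

We integrate (5.6) over $\tilde a_\pm$, given the side information, the answers and $v_i$. By Lemma 4.1, at the cost of a factor $\theta^{-8t}$ we may take $L$ uniform among the subspaces compatible with $\tilde{\mathcal P}_i+W_t$. Then

$$\tilde a_\pm=P_{W'}\tilde a_\pm+s_\pm\xi_\pm,\qquad s_\pm^2=1-\|P_{W'}\tilde a_\pm\|^2.$$

The two projections are independent, each lies in a space of dimension $t$, and their densities are at most $N^ts_\pm^{d-t-2}$. The pair $(\xi_+,\xi_-)$ is an independent uniform orthonormal pair in dimension $2d-2t$.

As in (2.2), the mean of $\exp(-\nu\|s\xi-a\|^2)$ over a unit $k$-sphere is at most $2s^{-k}\Gamma_k$, for every $a$ and $s\in[1/2,1]$. Also $\Gamma_{k-1}\le N^C\Gamma_k$. So the integral is at most $e^{C\Lambda}$ times the largest value of $(s_+s_-)^{-d}$ allowed by (2.3) and (5.5).

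Put

$$U=\sum_{k\le t}\big(\langle f_k',u_i\rangle^2+\langle f_k',u_i'\rangle^2\big).$$

We have $\|P_{W'}\tilde a_\pm\|^2=2\sum_k\langle f_k',\tilde a_\pm\rangle^2$, and $a_+,a_-$ span the same plane as $u_i,u_i'$. Since $N\Delta^4\le1$, conditions (2.3) and (5.5) give $U\le C\Delta^2$ and $(s_+s_-)^{-d}\le Ce^{dU}$. Using $\Phi_t'\le e^{C\Lambda}$, we conclude that

$$\pi^*\le e^{C\Lambda}\,\mathbb E^\circ\big[e^{dU};\ U\le C\Delta^2,\ v_i\text{ bad}\big].\tag{5.7}$$

Here, given the side information, the answers follow the memoryless law and $v_i$ is uniform and independent of them. From now on we fix the side information.

*Linearization.* Round the vectors $(\langle f_k',u_i\rangle)_k$ and $(\langle f_k',u_i'\rangle)_k$ to points $\hat\alpha,\hat\beta$ of $N^{-2}\mathbb Z^t$. There are at most $e^{C\Lambda}$ possible pairs, all of norm at most $C\Delta$. For the pair obtained, $e^{dU}\le\min(e^{Cn},2\mathcal E)$, where

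$$\mathcal E=\exp\Big(2d\sum_k\langle f_k',\hat\alpha_ku_i+\hat\beta_ku_i'\rangle-d\|\hat\alpha\|^2-d\|\hat\beta\|^2\Big).$$

Fix one pair. Apply Lemma 4.2(b) successively, in dimensions at least $2d-2t$. The quadratic terms cancel up to $O(t\Delta^2)$, so

$$\mathbb E^\circ\mathcal E\le e^{C\Lambda}.\tag{5.8}$$

Let $\Omega=\sum_k\hat\alpha_kf_k'$. For a fixed unit vector $X$, the same lemma gives $\mathbb E^\circ\exp(\sqrt{Nn}\,\langle\Omega,X\rangle/\Delta)\le e^{Cn}$. Apply this to $X=\pm[E]$ and to $X=\pm\xi\xi^T$, with $\xi$ in a $1/4$-net of at most $9^n$ unit vectors. It follows that

$$\|\Omega\|_2\le C\Delta/\sqrt n,\qquad|\operatorname{tr}\Omega|\le C\Delta,\tag{5.9}$$

except with probability $e^{-C'n}$, where $C'$ is as large as we wish if $C$ is large. The exceptions, over all pairs, contribute at most $e^{-n}$ to (5.7).

*The tilted sphere.* Fix answers that satisfy (5.9). Let $\Omega_0$ be the projection of $\Omega$ onto the matrices of trace zero that annihilate all $v_l$, $l\ne i$. Compressing $\Omega$ changes it by a matrix of rank at most $4R$, so

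$$\|\Omega_0\|_2\le C\Delta/\sqrt n,\qquad\|\Omega-\Omega_0\|\le C\Delta\sqrt{R/n}.$$

When weighted by $\mathcal E$, the vector $v_i$ has the law of Lemma 5.1, with $\Theta=2d(1-1/m)^{-1/2}\Omega_0$ and $\mu=C\Delta\sqrt n\le Cc_0$. Take $k=C''\Lambda$ in that lemma. For each subspace $\mathcal T$ in our list, and for $\mathcal G$, the projection of $u_i$ equals that of a bounded multiple of $\Omega_0$, up to an error $C(\Lambda/n+\Delta^2\sqrt n)$. Since $\|\Omega_0\|\le C\Delta$, this gives the first part of (5.4). Since $\Omega\perp\mathcal G$, it gives the required bound on $\|P_{\mathcal G}u_i\|$.

For uniform $v_i$, the matrix $u_i$ is isotropic in a subspace of codimension $O(nR)$. So $\langle u_i,Bu_i\rangle$ has mean $\operatorname{tr}B/N+o(1)$. It is also $C$-Lipschitz in $v_i$. The second part of (5.4) therefore fails with probability at most $e^{-n/C}$. The weighting multiplies this by at most $e^{2\mu m}$, so it stays exponentially small if $c_0$ is small.

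Thus the weighted probability that $v_i$ is bad is at most $3N^3e^{-C''\Lambda}$. By (5.7) and (5.8),

$$\pi^*\le e^{-n}+e^{(C-C'')\Lambda},$$

where $C$ does not depend on $C''$. A large $C''$ completes the proof. ∎

**6. Proof of Proposition 3.1.** We show that a query advances only $O(\log n)$ levels. Put $\delta=C_2\Lambda/n$ and $j_t=1+t\lceil C_3\log n\rceil$, with large constants $C_2,C_3$. We claim that for $0\le t\le T$,

$$\|\alpha_i^t\|\le\delta,\qquad\|\beta_i^t\|\le\delta\qquad(\ell(i)\ge j_t).\tag{6.1}$$

We assume (2.3), (5.1), and (4.5) for the vectors $\tilde u_i$. For all $i$ and $t$ we also assume the implication of Lemma 5.2 for the two values of $\Delta$ and the tests specified below. These $O(RT)$ conditions hold together with probability at least $1-1/n$.

For $t=0$ there is nothing to prove. Suppose that (6.1) holds for $t-1$, and let $\ell(i)\ge j_{t-1}$. Put

$$\mathcal K=\tilde{\mathcal P}_i+\mathbb Ru_i'+W_{t-1},\qquad\mathcal T_\rho=(e^\rho I+H_t)^{-1}(\mathcal K+H_t\mathcal K+\mathbb Rh_t).$$

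With $B_\rho$ formed from $H_t$, the space $\mathcal T_\rho$ contains $\mathcal K$ and $B_\rho\mathcal K$, and its dimension is at most $\Lambda$. Apply Lemma 5.2 at time $t-1$, with $\Delta=2\delta$, to all $\mathcal T_\rho$ and $B_\rho$ with $\rho\in N^{-2}\mathbb Z$ and $|\rho|\le\log(3/\theta)$. Both $B_\rho$ and $P_{\mathcal T_\rho}$ are $C$-Lipschitz in $\rho$. Hence (4.5) and (5.4) give

$$\|P_{\mathcal T_{\rho_t}}\tilde u_i\|\le C\delta,\qquad|\langle\tilde u_i,B^{(t)}\tilde u_i\rangle|\le\frac1{25},\qquad|\langle f_t,B^{(t)}\tilde u_i\rangle|\le\delta.$$

By (4.1), the vector $g_t+Qy_t-B^{(t)}(f_t+y_t)$ lies in $\mathcal T_{\rho_t}$. The components of $y_t$ and $Qy_t$ along $\tilde u_i'$ are at most $C(|\alpha_{ti}|+|\beta_{ti}|)$ in size, and $\|\tilde u_i'-u_i'\|\le\eta$. So

$$g_t+\beta_{ti}\tilde u_i-B^{(t)}(f_t+\alpha_{ti}\tilde u_i)$$

is within $C\eta(|\alpha_{ti}|+|\beta_{ti}|)$ of $\mathcal T_{\rho_t}$. Its norm is at most $2+|\alpha_{ti}|+|\beta_{ti}|$. Taking the inner product with $\tilde u_i$, which is orthogonal to $g_t$, we get

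$$|\beta_{ti}|\le\tfrac1{25}|\alpha_{ti}|+C\delta\big(1+|\alpha_{ti}|+|\beta_{ti}|\big),$$

and hence

$$|\beta_{ti}|\le\tfrac1{10}|\alpha_{ti}|+C\delta.\tag{6.2}$$

Let $m_j$ be the largest $|\alpha_{ti}|$ with $\ell(i)\ge j$. By (2.1), (5.2) and (6.2),

$$m_j\le N^C,\qquad m_{j+1}\le0.3\,m_j+C\delta\qquad(j\ge j_{t-1}).$$

For large $C_3$ this gives $m_{j_t-1}\le C\delta$. Together with (6.2) and the induction hypothesis, we obtain

$$\|\alpha_i^t\|+\|\beta_i^t\|\le C_1\delta\qquad(\ell(i)\ge j_t-1),$$

where $C_1\ge 2$ does not depend on $C_2$. Now (5.3), at time $t$ and with $\Delta=C_1\delta$, gives for these $i$

$$\|\beta_i^t\|\le C\delta\Big(\frac1{C_2}+C_1^2\delta\sqrt n+C_1\sqrt{R/n}\Big).$$

Note that $\delta\sqrt n\le2c_1C_2$. Choose $C_2$ large and then $c_1$ small, so that the right side is at most $\delta/3$ and $C_1\delta\le c_0/\sqrt n$. Then (2.1) and (5.2) give $\|\alpha_i^t\|\le\delta$ for $\ell(i)\ge j_t$. This proves (6.1).

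Choose $c_2$ so that $j_T\le R/2$. The vectors $f_k,g_k$ are orthonormal and orthogonal to $\tilde{\mathcal P}$. So a unit vector of $W_T$ is a combination of the vectors $f_k+y_k$ and $g_k+Qy_k$ whose coefficient vector has norm at most 1. By (6.1), $\|P_{W_T}\tilde u_i\|\le2\delta$ for $\ell(i)>R/2$. Since $z_j=[u_{2j-1}-u_{2j}]$, it follows that $\|P_{W_T}z_j\|\le C\delta\le C/\sqrt n$ for $R/2<j\le R$. ∎

The second-order cone ensures that every scaling point leads to a query with spectrum in $[\theta,1/\theta]$. This gives the Lipschitz bound used in Lemma 4.3. For the semidefinite cone alone that bound is not available, and we leave that case open.
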